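# A Conservation Law for Data-driven Newsvendor: Equal Total Regret and Spectrum of Achievable Crossovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newsvendor who does not know the demand distribution usually orders an empirical quantile of past demands, a rule known as Sample Average Approximation (SAA). Its regret decays at different rates on different distributions, and regret curves have been seen to cross. We ask whether one distribution can be easier than another at every data size. For multiplicative regret the answer is no, because of an exact identity. There are explicit nonnegative weights, depending only on the critical quantile, under which the expected regrets of SAA over all data sizes sum to 1. This holds for every nondegenerate distribution with a finite mean and a unique optimal order. We deduce that the regret curves of any two distributions of different shapes must cross. For rational critical quantiles, we determine exactly which crossover patterns occur once the periodic effect of rounding is summed out. Finally, SAA is the unique minimax algorithm for the weighted total, although it is generally not minimax at a given data size.

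**Keywords**: data-driven decision-making, Newsvendor, learning curves, minimax optimality

## 1 Introduction

A data-driven algorithm turns $n$ independent samples from an unknown distribution $F$ into an action $\hat a_n$. It is judged by comparing the expected loss $L(\hat a_n)$ with the loss $L(a^*)$ of an optimal action. We write
$$R_n(F)=\mathbb E[L(\hat a_n)]-L(a^*),\qquad \rho_n(F)=R_n(F)/L(a^*)$$
for the expected *additive* and *multiplicative* regrets. We call the sequence $(\rho_n(F))_{n\ge1}$ the *regret curve* of $F$.

In the Newsvendor problem, an order $a$ facing a demand $Z$ loses
$$\ell(a,Z)=q\max\{Z-a,0\}+\bar q\max\{a-Z,0\},$$
where $q\in(0,1)$ is the critical quantile and $\bar q=1-q$. Thus $L(a)=\mathbb E_{Z\sim F}[\ell(a,Z)]$. Unless stated otherwise, $\hat a_n$ is the SAA decision, which is the $\lceil nq\rceil$'th smallest sample.

Chen and Ma (2024) study which distributions are hard for SAA. They call $F$ *$(\beta,\gamma,\zeta)$-clustered* if
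$$|a-a^*|\le\tfrac1\gamma|F(a)-q|^{\frac1{\beta+1}}\qquad\text{whenever }|a-a^*|\le\zeta,\tag{1}$$
and they establish the tight regret rate $n^{-\frac{\beta+2}{2\beta+2}}$ for this class. In their simulations of additive regret, some pairs of distributions keep their ranking as $n$ grows, while others trade places once or several times. They note that their theory leaves some crossovers unexplained, and that it does not fully account for multiplicative regret, whose denominator depends on the whole distribution.

This suggests a question: *can one distribution be easier than another at every data size?* Additive regret can be lowered at every $n$ just by changing the unit of demand. The question is therefore about multiplicative regret, which has no units.

### 1.1 Existing and New Results

We begin by assigning a weight to each data size.

**Definition 1.** Fix $q\in(0,1)$. Let $m(u)=\min\{\bar qu,\,q(1-u)\}$, $k_n=\lceil nq\rceil$, and $\theta_n=k_n-nq\in[0,1)$. The *weight* of data size $n$ is
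$$w_n=\frac{m(\theta_n)}{n\binom{n-1}{k_n-1}q^{k_n}\bar q^{\,n-k_n+1}}.$$

The weights are nonnegative and $O(1/\sqrt n)$. They vanish exactly when $nq$ is an integer, which is when SAA may need to break a tie.

Let $\mathcal F$ be the set of distributions on $[0,\infty)$ that have a finite mean and a unique optimal action, and are not point masses. Our main result (**Theorem 2**) is the conservation law
$$\sum_{n=1}^\infty w_n\,\rho_n(F)=1\qquad\text{for every }F\in\mathcal F.\tag{2}$$
When $q=1/2$, for example, it says that
$$\rho_1(F)+\tfrac23\rho_3(F)+\tfrac8{15}\rho_5(F)+\tfrac{16}{35}\rho_7(F)+\cdots=1,$$
whether $F$ is uniform, discrete or heavy-tailed. Up to scaling, no other weights give a total that is independent of $F$. Table 1 lists the consequences.

| | Previously known | This paper |
|---|---|---|
| $\sum_{n\le N}w_n\rho_n(F)$ | $O(\log N)$, by summing exact worst cases (Besbes and Mouchtaki, 2023); bounded by an $F$-dependent constant if $\beta<\infty$ (Chen and Ma, 2024) | Converges to exactly 1 (**Theorem 2**), at a speed characterized by $\beta$ (**Theorem 3**) |
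| Crossovers | Observed in simulations of additive regret (Chen and Ma, 2024) | Forced for any two different shapes (**Theorem 4**); all patterns of period sums determined for rational $q$ (**Theorem 5**) |
| Optimality of SAA | Asymptotically minimax, but generally not minimax at a given $n$ (Besbes and Mouchtaki, 2023) | The unique exact minimax algorithm for the weighted total (**Theorem 6**) |

*Table 1: Existing and new results. The new results concern multiplicative regret on $\mathcal F$.*

The sharpest earlier analysis of SAA is that of Besbes and Mouchtaki (2023, Thms. 2 and 5). They compute $\sup_F\rho_n(F)$ exactly for each $n$ and show that it is asymptotic to a constant times $1/\sqrt n$. The weighted sum of these suprema diverges, so (2) cannot be obtained from worst-case bounds at individual data sizes. To our knowledge, no identity of this kind has appeared before.

**Technical highlights.** We start from the integral formula for expected regret used by Lin et al. (2022), Besbes and Mouchtaki (2023), and Chen and Ma (2024). The quantile level chosen by SAA has a Beta density $b_n$, a polynomial of degree $n-1$. These polynomials form a classical Newton interpolation basis with nodes in $\{0,1\}$ (see Davis, 1963). Our main observation is that the rounding rule $\lceil nq\rceil$ makes every coefficient of $(u-q)^{-2}$ in this basis nonnegative. We prove the expansion directly, by telescoping.

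For crossover patterns, we write the difference of two regret curves as a Laplace transform and prescribe its zeros with a Blaschke product, as in the usual proof of the Müntz–Szász theorem (Rudin, 1987, Ch. 15). For minimaxity, we use the classical principle that a Bayes rule with constant risk is minimax. Uniqueness uses the stepwise Bayes method (Hsuan, 1979; Cohen and Kuo, 1985; Meeden et al., 1985), with an additional estimate to handle all data sizes at once.

**High-level takeaway.** The demand distribution determines the data sizes at which regret is incurred, but it has no effect on the weighted total. A distribution that is easier than another with plenty of data must be harder at some smaller data size.

### 1.2 Further Related Work

**Data-driven Newsvendor.** Sample complexity bounds go back to Levi et al. (2007). Lyu et al. (2024) extend the rates for clustered distributions to general convex costs. Exact worst-case analyses now also cover censored demand (Kumar and Mouchtaki, 2026) and risk aversion (Besbes and Rieger, 2026). These works do not give exact relations between the regrets of one distribution at different data sizes.

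**Learning theory.** Universal learning studies the asymptotic decay of the learning curve of a fixed distribution (Hanneke and Xu, 2025; Hanneke and Moran, 2026), whereas (2) constrains the curve from $n=1$ onward. Kontorovich and Pinelis (2019) use a Bayes and risk-equalizing argument to prove that a symmetrized empirical risk minimizer is minimax for classification at a fixed data size.

**Other conservation laws.** No-free-lunch theorems (Schaffer, 1994; Wolpert, 1996) fix the data size and sum over learning problems. We fix the problem and sum over data sizes. A closer analogue is the formula of Guo et al. (2005), in which the minimum mean-square error of a discrete signal, integrated over all signal-to-noise ratios, equals twice its entropy.

**Order statistics.** Pollak (1973) shows that one expected order statistic per sample size determines a distribution; Huang (1989) reviews related completeness arguments. The equality case of Theorem 4 is a result of this type.

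## 2 Preliminaries

Let $F^{-1}(u)=\inf\{a:F(a)\ge u\}$ and $a^*=F^{-1}(q)$. We use the standard formulas
$$L(a)=\int_0^a\bar qF(z)\,dz+\int_a^\infty q(1-F(z))\,dz,\qquad L(a)-L(a^*)=\int_a^{a^*}(q-F(z))\,dz.$$
It is convenient to rewrite them in the quantile space. For Borel $E\subseteq(0,1)$, let $\nu(E)$ be the Lebesgue measure of $\{z:F(z)\in E\}$. Then $\nu([u,v))=F^{-1}(v)-F^{-1}(u)$, and $\nu(\{q\})$ is the length of the interval of optimal actions. Letting $r(u)=L(F^{-1}(u))-L(a^*)$, we obtain
$$L(a^*)=\int m\,d\nu,\qquad r(u)=\begin{cases}\int_{[u,q)}(q-v)\,\nu(dv),&u\le q,\\ \int_{[q,u)}(v-q)\,\nu(dv),&u>q.\end{cases}\tag{3}$$
We write $\nu_F$ and $r_F$ when several distributions are involved.

The SAA decision is distributed as $F^{-1}(U)$, where $U$ is the $k_n$'th smallest of $n$ uniform random variables. The density of $U$ is
$$b_n(u)=n\binom{n-1}{k_n-1}u^{k_n-1}(1-u)^{n-k_n}.$$
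By Tonelli's theorem,
$$R_n(F)=\int_0^1r(u)b_n(u)\,du=\int\phi_n\,d\nu,\qquad\text{where}\quad\phi_n(v)=\begin{cases}(q-v)\int_0^vb_n,&v\le q,\\(v-q)\int_v^1b_n,&v>q.\end{cases}\tag{4}$$
Since $\int_0^vb_n=\Pr[\mathrm{Bin}(n,v)\ge nq]$, the inequalities of Hoeffding and Chebyshev give
$$\phi_n(v)\le|v-q|\,e^{-2n(v-q)^2},\qquad\phi_n(v)\le\frac{v(1-v)}{n|v-q|}.\tag{5}$$

For $u\in(0,1)$, let $x=u/q$ and $y=(1-u)/\bar q$. Let $K(u)=-q\log x-\bar q\log y$ be the binary Kullback–Leibler divergence. It decreases from $\infty$ to 0 on $(0,q]$ and increases back to $\infty$ on $[q,1)$. We define
$$\Lambda_n(u)=\frac{b_n(u)}{b_n(q)}=x^{k_n-1}y^{n-k_n}=e^{-(n-1)K(u)}\,(x/y)^{\theta_n-\bar q}.\tag{6}$$
Definition 1 then says that
$$w_nb_n(u)=\frac{m(\theta_n)\Lambda_n(u)}{q\bar q}.\tag{7}$$

Stirling's formula gives $b_n(q)=\Theta(\sqrt n)$, so $w_n=\Theta(m(\theta_n)/\sqrt n)$. Because $\theta_{n+1}\equiv\theta_n-q\pmod 1$, one of $\theta_n,\theta_{n+1}$ is at distance at least $\min\{q,\bar q\}/2$ from the integers. Hence $W_N:=\sum_{n\le N}w_n=\Theta(\sqrt N)$. Throughout, hidden constants may depend on $q$.

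**Assumptions on distributions.** All distributions are on $[0,\infty)$ and have finite mean, so $L(a^*)<\infty$ and $r$ is integrable. Membership in $\mathcal F$ means that $L(a^*)>0$ and $\nu(\{q\})=0$. This includes every nondegenerate distribution satisfying (1) with $\beta<\infty$.

We let $F_u$ denote the Bernoulli distribution with mass $u\in(0,1)$ on 0. Its measure $\nu$ is a unit mass at $u$, so its optimal loss is $m(u)$ and $R_n(F_u)=\phi_n(u)$. It belongs to $\mathcal F$ when $u\ne q$.

## 3 Conservation Law

We first prove (2), in an additive form that also covers distributions with several optimal actions.

**Theorem 2.** *Fix $q\in(0,1)$. For any distribution with finite mean, we have*
$$\sum_{n=1}^\infty w_nR_n(F)=L(a^*)-q\bar q\,\nu(\{q\}).$$
*In particular, $\sum_nw_n\rho_n(F)=1$ for every $F\in\mathcal F$.*

*Conversely, let $v_1,v_2,\ldots$ be real numbers such that $\sum_nv_n\rho_n(F_u)$ converges to the same number $c$ for all $u\ne q$. Then $v_n=cw_n$ for all $n$.*

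Keeping only the first term gives $\rho_1(F)\le1/w_1=\max\{q/\bar q,\bar q/q\}$, which is the exact worst case for one sample (Besbes and Mouchtaki, 2023). Theorem 2 shows that the slack in this bound is accounted for exactly by the regrets at larger data sizes.

*Proof of Theorem 2.* We first show that
$$\sum_{n=1}^\infty w_nb_n(u)=\frac{q\bar q}{(u-q)^2}\qquad\text{for all }u\in(0,1)\setminus\{q\}.\tag{8}$$
Fix such a $u$ and let $t=(u-q)/(q\bar q)$, so that $x=1+\bar qt$ and $y=1-qt$. Define
$$V_n=\big(1+(\bar q-\theta_n)t\big)\Lambda_n(u).$$
We claim that $V_n-V_{n+1}=m(\theta_n)t^2\Lambda_n(u)$.

**Case 1: $\theta_n<q$.** Here $k_{n+1}=k_n+1$, so $\theta_{n+1}=\theta_n+\bar q$ and $\Lambda_{n+1}=x\Lambda_n$. Therefore,
$$V_{n+1}=(1-\theta_nt)(1+\bar qt)\Lambda_n=V_n-\bar q\theta_nt^2\Lambda_n,$$
and $\bar q\theta_n=m(\theta_n)$ in this case.

**Case 2: $\theta_n\ge q$.** Here $k_{n+1}=k_n$, so $\theta_{n+1}=\theta_n-q$ and $\Lambda_{n+1}=y\Lambda_n$. Therefore,
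$$V_{n+1}=(1+(1-\theta_n)t)(1-qt)\Lambda_n=V_n-q(1-\theta_n)t^2\Lambda_n,$$
and $q(1-\theta_n)=m(\theta_n)$ in this case.

We have $V_1=1$ because $\theta_1=\bar q$ and $\Lambda_1=1$. We have $V_n\to0$ by (6), because $K(u)>0$. Telescoping yields $\sum_nm(\theta_n)\Lambda_n(u)=1/t^2$, which is (8) by (7).

All terms in (8) are nonnegative, so we may integrate term by term. This gives
$$\begin{aligned}
\sum_nw_n\phi_n(v)&=(q-v)\,q\bar q\Big(\frac1{q-v}-\frac1q\Big)=\bar qv&&\text{for }v<q,\\
\sum_nw_n\phi_n(v)&=(v-q)\,q\bar q\Big(\frac1{v-q}-\frac1{\bar q}\Big)=q(1-v)&&\text{for }v>q.
\end{aligned}$$
In other words,
$$\sum_nw_n\phi_n(v)=m(v)\qquad\text{for all }v\ne q.\tag{9}$$
At $v=q$, the left side is 0 while $m(q)=q\bar q$. Integrating against $\nu$ and applying (3) and (4) proves the identity. The converse is proved in Appendix A. ∎

We now ask how quickly the total is reached. Let $S_N(F)=\sum_{n>N}w_n\rho_n(F)$ be the share that remains after $N$ samples. We compare it with the quantity
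$$\Delta(\varepsilon)=\max\{F^{-1}(q+\varepsilon)-a^*,\ a^*-F^{-1}(q-\varepsilon)\},$$
which Chen and Ma use to predict regret at data sizes of order $1/\varepsilon^2$.

**Theorem 3.** *Fix $q\in(0,1)$ and $F\in\mathcal F$, and let $\varepsilon_N=q\bar q/(2+2W_N)=\Theta(N^{-1/2})$. For every $N\ge1$, we have*
$$S_N(F)\ge\frac{q\bar q}{2}\cdot\frac{\Delta(\varepsilon_N)}{L(a^*)}.$$
*Moreover, for $\beta\in[0,\infty)$, we have $S_N(F)=O\big(N^{-\frac1{2\beta+2}}\big)$ if and only if $F$ is $(\beta,\gamma,\zeta)$-clustered for some $\gamma,\zeta>0$.*

The "if" direction comes from Chen and Ma (2024, Thm. 4), who prove that $R_n(F)=O\big(n^{-\frac{\beta+2}{2\beta+2}}\big)$ for clustered distributions with finite mean. Note that a large $\Delta(\varepsilon_N)$ need not force a large regret at data size $N$ itself, as $F_u$ shows when $u\to q$. It does force a large remaining share.

*Proof of Theorem 3.* For $0<|v-q|\le\varepsilon_N$, we derive
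$$\sum_{n>N}w_n\phi_n(v)\ge m(v)-W_N|v-q|\ge q\bar q-(1+W_N)\varepsilon_N=\frac{q\bar q}2,$$
where the first inequality uses (9) and $\phi_n(v)\le|v-q|$, and the second holds because $m$ is 1-Lipschitz. Integrating against $\nu$ gives
$$L(a^*)S_N(F)\ge\tfrac{q\bar q}2\,\nu([q-\varepsilon_N,q+\varepsilon_N])\ge\tfrac{q\bar q}2\,\Delta(\varepsilon_N).\tag{10}$$

If $F$ is clustered, then the cited bound gives $w_n\rho_n(F)=O\big(n^{-1-\frac1{2\beta+2}}\big)$, and we sum over $n>N$.

Conversely, suppose that $S_N(F)=O\big(N^{-\frac1{2\beta+2}}\big)$. By (10), there is a $\gamma>0$ such that $\nu([q-\varepsilon,q+\varepsilon])\le\varepsilon^{\frac1{\beta+1}}/\gamma$ for all $\varepsilon\in[0,\varepsilon_1]$. Let $\zeta=\varepsilon_1^{1/(\beta+1)}/\gamma$, take $a$ with $|a-a^*|\le\zeta$, and let $\varepsilon=|F(a)-q|$. If $\varepsilon>\varepsilon_1$, then (1) holds by the choice of $\zeta$. Otherwise, every $z$ strictly between $a$ and $a^*$ has $|F(z)-q|\le\varepsilon$. Hence $|a-a^*|\le\nu([q-\varepsilon,q+\varepsilon])$, which again gives (1). ∎

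## 4 Crossovers

We first show that crossovers are unavoidable. When $q\ne1/2$, we say that $F$ and $G$ have the *same shape* if $F^{-1}=cG^{-1}+c'$ for some $c>0$ and $c'\in\mathbb R$. When $q=1/2$, the symmetry of the loss calls for a weaker notion. We then only require, for some $c>0$, that
$$F^{-1}(1-u)-F^{-1}(u)=c\,\big(G^{-1}(1-u)-G^{-1}(u)\big)\qquad\text{for almost every }u\in(0,\tfrac12).$$

**Theorem 4.** *Fix $q\in(0,1)$ and $F,G\in\mathcal F$, and consider the data sizes $n$ for which $nq$ is not an integer. If $F$ and $G$ have the same shape, then $\rho_n(F)=\rho_n(G)$ for all such $n$. Otherwise, there are two such data sizes $n,n'$ with*
$$\rho_n(F)<\rho_n(G)\qquad\text{and}\qquad\rho_{n'}(F)>\rho_{n'}(G).$$

Clustering bounds how long the crossover can be delayed. Suppose that $F$ leads by $D=\sum_{n\le N}w_n(\rho_n(G)-\rho_n(F))>0$, and that $\rho_n(F)\le\rho_n(G)$ for all $N<n\le M$. Then (2) gives $D\le S_M(F)$. If $F$ is $(\beta,\gamma,\zeta)$-clustered with $\beta<\infty$, Theorem 3 yields $M=O(D^{-(2\beta+2)})$, with a constant that does not depend on $G$.

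*Proof of Theorem 4.* If the shapes agree and $q\ne1/2$, then $\nu_F=c\nu_G$, and the claim follows from (3) and (4). If $q=1/2$, then the images of $\nu_F$ and $c\nu_G$ under $v\mapsto|v-\frac12|$ agree. This suffices because $m$ and, for odd $n$, $\phi_n$ are symmetric about $\frac12$.

Now suppose that there are no such $n,n'$. By (2), $\rho_n(F)=\rho_n(G)$ whenever $w_n>0$. Rescale $G$ so that the two optimal losses agree, and let $g=r_F-r_G$. By (4),
$$\int_0^1g(u)\Lambda_n(u)\,du=0\qquad\text{whenever }nq\notin\mathbb Z.\tag{11}$$
When $q\neq1/2$, it suffices to show that $g=0$ almost everywhere. Indeed, (3) then gives $|v-q|\,\nu_F(dv)=|v-q|\,\nu_G(dv)$. Neither measure has an atom at $q$, so $\nu_F=\nu_G$, and the quantile functions differ by a constant.

**Case 1: $q$ is irrational.** Here (11) holds for all $n$. Since $\Lambda_n$ has degree exactly $n-1$, the integrable function $g$ is orthogonal to every polynomial, and hence vanishes almost everywhere.

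**Case 2: $q$ is rational, with reduced denominator $s\ge3$.** Let $T=e^{-sK}$. Since $\theta_{n+s}=\theta_n$, we have $\Lambda_{n+s}=T\Lambda_n$ by (6). Also, $\Lambda_1=1$ and $\Lambda_2$ has degree 1. Applying (11) with $n=1+js$ and $n=2+js$ gives
$$\int_0^1g(u)T(u)^j\,du=\int_0^1u\,g(u)T(u)^j\,du=0\qquad\text{for all }j\ge0.$$
The function $T$ maps each of $(0,q)$ and $(q,1)$ diffeomorphically onto $(0,1)$. Let $u_-<u_+$ be the two inverse maps, and let $g_\pm=(g\circ u_\pm)\,|u_\pm'|$. After changing variables, the display says that $g_-+g_+$ and $u_-g_-+u_+g_+$ are orthogonal to every polynomial. Both therefore vanish almost everywhere. Since $u_-\ne u_+$, so do $g_-$, $g_+$ and $g$.

**Case 3: $q=1/2$.** Only $n=1+2j$ is available, and the argument of Case 2 gives $g(u)+g(1-u)=0$ almost everywhere. By (3), $r(u)+r(1-u)=\int_{[u,1-u)}|v-\frac12|\,\nu(dv)$ for $u<\frac12$. Hence $\nu_F$ and $\nu_G$ have the same image under $v\mapsto|v-\frac12|$, which means that the shapes agree. ∎

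We now determine where the crossovers can be. Let $q$ be rational with reduced denominator $s$. The rounding error $\theta_n$ has period $s$, and we remove its effect by summing over a period:
$$P_j(F)=\sum_{n=js+1}^{js+s}w_n\rho_n(F),\qquad j=0,1,2,\ldots$$
Comparing $P_j(F)$ with $P_j(G)$ compares weighted average regrets over $s$ consecutive data sizes. When $q=1/2$, it simply compares the regrets at $n=2j+1$.

**Theorem 5.** *Fix a rational $q\in(0,1)$ and signs $\sigma_0,\sigma_1,\ldots\in\{-1,+1\}$. Let $J=\{j\ge1:\sigma_j\ne\sigma_{j-1}\}$ be the set of crossovers. There exist $F,G\in\mathcal F$ such that $P_j(F)-P_j(G)$ has sign $\sigma_j$ for every $j\ge0$ if and only if*
$$0<\sum_{j\in J}\frac1j<\infty.$$
*In that case, $G$ can be taken to be uniform on $[0,1]$, and $F$ to have a continuous positive density on a bounded interval.*

For example, two distributions with positive densities can trade places exactly at the perfect squares, but no two distributions can trade places exactly at the primes.

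*Proof of Theorem 5.* Let $\tau=sK$ and $\omega=\sum_{n=1}^sw_nb_n$. The polynomial $\omega$ is at least $w_1>0$ on $[0,1]$. By (6) and (7), $w_{n+s}b_{n+s}=e^{-\tau}w_nb_n$. Therefore (4) gives
$$L(a^*)P_j(F)=\int_0^1r(u)\,\omega(u)\,e^{-j\tau(u)}\,du.\tag{12}$$

**Necessity.** The set $J$ is nonempty by (2). By (12), $P_j(F)-P_j(G)=f(j)$, where $f(\lambda)=\int_0^1g\,\omega\,e^{-\lambda\tau}\,du$ for a real integrable function $g$. The function $f$ is bounded and continuous on $\operatorname{Re}\lambda\ge0$, analytic in the interior, and real on the real axis. It is not identically zero, and it has a zero in $(j-1,j)$ for each $j\in J$.

The zeros of a nonzero bounded analytic function on the right half-plane satisfy the Blaschke condition $\sum\operatorname{Re}\lambda/(1+|\lambda|^2)<\infty$ (Rudin, 1987, Ch. 15, after mapping to the disc). Hence $\sum_{j\in J}1/j<\infty$.

**Prescribing the signs.** Now suppose that $0<\sum_{j\in J}1/j<\infty$. On $\operatorname{Re}\lambda>-4$, define
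$$B(\lambda)=\sigma_0\prod_{j\in J}\frac{j-\frac12-\lambda}{j+\frac{15}2+\lambda}.$$
Each factor has modulus at most 1, and differs from 1 by $O(1/j)$ locally uniformly in $\lambda$. Thus $B$ is analytic and $|B|\le1$. For each integer $j\ge0$, $B(j)$ is nonzero with sign $\sigma_j$.

We next adjust $B$ so that its values sum to zero, as (2) requires. For an integer $l\ge0$, let
$$\psi_l(\lambda)=\frac{4(l+5)(\lambda+5)}{(\lambda+l+10)^2}.$$
For real $\lambda\ge0$, we have $0<\psi_l(\lambda)\le1$, with equality only at $\lambda=l$. Also $\sum_j\psi_l(j)^3<\infty$. By dominated convergence, $\sum_{j\ge0}B(j)\psi_l(j)^M\to B(l)$ as $M\to\infty$.

Since $J$ is nonempty, we can choose $l,l'$ with $\sigma_l\ne\sigma_{l'}$. For a large integer $M\ge3$ and a suitable $c>0$, the function $f=B\cdot(\psi_l^M+c\,\psi_{l'}^M)$ then satisfies
$$\operatorname{sign}f(j)=\sigma_j\quad\text{for all }j\ge0,\qquad\sum_{j\ge0}f(j)=0.\tag{13}$$
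Moreover, $|f(\lambda)|=O((1+|\lambda|)^{-3})$ on $\operatorname{Re}\lambda\ge-3$.

**Constructing the distributions.** Define the inverse Laplace transform
$$h(\xi)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\lambda=-3}e^{\lambda\xi}f(\lambda)\,d\lambda.$$
It is real because $f(\bar\lambda)=\overline{f(\lambda)}$. The decay of $f$ shows that $h$ is continuously differentiable, with $|h(\xi)|+|h'(\xi)|=O(e^{-3\xi})$. Shifting the contour to the right shows that $h(\xi)=0$ for $\xi\le0$. Laplace inversion then gives $f(j)=\int_0^\infty e^{-j\xi}h(\xi)\,d\xi$ for all $j\ge0$.

Let $g=-h(\tau)\,\tau'/\omega$ on $(0,q)$, and let $g=0$ on $[q,1)$. Substituting $\xi=\tau(u)$ yields
$$\int_0^1g\,\omega\,e^{-j\tau}\,du=f(j).\tag{14}$$
On $(0,q)$, we have
$$g'=-\frac{h'(\tau)\,\tau'^2+h(\tau)\,\tau''}{\omega}+\frac{h(\tau)\,\tau'\omega'}{\omega^2}.$$
As $u\downarrow0$, we have $e^{-\tau}=O(u^{qs})=O(u)$, $\tau'=O(1/u)$ and $\tau''=O(1/u^2)$. Hence $g'=O(u)$. As $u\uparrow q$, we have $h(\tau)=O(\tau)=O((q-u)^2)$ and $\tau'=O(q-u)$. Hence $g\to0$ and $g'=O((q-u)^2)$. It follows that $\kappa(u)=g'(u)/(u-q)$ extends continuously to $[0,1]$, and that $g(u)=\int_u^q(q-v)\kappa(v)\,dv$.

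Let $G$ be uniform on $[0,1]$, and define $F$ by
$$F^{-1}(u)=u+\eta\int_0^u\kappa(v)\,dv,\tag{15}$$
where $\eta>0$ satisfies $\eta\max|\kappa|<1$. Then $F$ has a continuous positive density on a bounded interval, and $r_F=r_G+\eta g$ by (3).

By (12) and (14), the weighted additive regrets of $F$ and $G$ in period $j$ differ by $\eta f(j)$. These differences sum to zero by (13), so Theorem 2 shows that $F$ and $G$ have the same optimal loss. Therefore $P_j(F)-P_j(G)$ is a positive multiple of $f(j)$, and has sign $\sigma_j$. ∎

## 5 Lower Bound and Uniqueness of SAA

We now show that no algorithm can guarantee a smaller total than SAA. An algorithm $A$ is a sequence of possibly randomized maps $A_n:[0,\infty)^n\to[0,\infty)$. We denote its expected regrets by $R_n^A$ and $\rho_n^A$.

**Theorem 6.** *Fix $q\in(0,1)$. There is a constant $C_q$ such that, for any algorithm $A$ and any $N\ge1$, some Bernoulli distribution $F_u\in\mathcal F$ satisfies*
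$$\sum_{n\le N}w_n\rho_n^A(F_u)\ge1-\frac{C_q}{\sqrt N}.$$
*Therefore,*
$$\min_A\ \sup_{F\in\mathcal F}\ \sum_{n=1}^\infty w_n\rho_n^A(F)=1.$$
*An algorithm attains this minimum if and only if, whenever $nq$ is not an integer, it makes the SAA decision with probability 1 on every sample of size $n$.*

Besbes and Mouchtaki (2023) show that SAA can be improved in the worst case at a given $n$, by randomizing between consecutive order statistics. By Theorem 6, any such departure from SAA at a data size with $nq\notin\mathbb Z$ raises the total above 1 on some distribution, whatever is done at the other data sizes.

*Proof of Theorem 6.* Fix values $z_1<\cdots<z_d$ with $d\ge2$. For a probability vector $p$ on these values, let $L_p$ be the expected loss and $L_p^*$ its minimum. Let $\pi(dp)=dp/\prod_ip_i$ be Haldane's improper prior on the open simplex. Call a sample $\mathbf z$ of size $n$ *complete* if each $z_i$ appears in it $n_i\ge1$ times.

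For a complete sample, $\Pr_p[\mathbf z]\,\pi(dp)$ is a finite multiple of the Dirichlet distribution with parameters $(n_i)$, whose mean is $(n_i/n)$. Since $L_p(a)$ is linear in $p$, we have
$$\int\Pr{}_p[\mathbf z]\,\big(L_p(a)-L_p^*\big)\,\pi(dp)=C_{\mathbf z}\hat L_{\mathbf z}(a)-C'_{\mathbf z},\tag{16}$$
where $\hat L_{\mathbf z}$ is the empirical loss, and the constants $C_{\mathbf z}>0$ and $C'_{\mathbf z}$ do not depend on $a$. The SAA decision minimizes (16). It is the only minimizer when $nq\notin\mathbb Z$, because the empirical CDF then never equals $q$.

**Lower-bounding the total regret.** Take $d=2$, $(z_1,z_2)=(0,1)$ and $u=p_1$. Draw $u$ from the proper prior $m(u)\pi(du)/H$, where $H=\int m\,d\pi=-q\log q-\bar q\log\bar q$. The prior average of $\rho_n^A(F_u)$ is $H^{-1}\int R_n^A(F_u)\,\pi(du)$.

SAA minimizes this average sample by sample. For complete samples, this is (16). For the all-zero sample, any action $a\ne0$ makes the left side of (16) infinite, because its regret has a positive limit as $u\to1$. The same holds for the all-one sample and $a\ne1$, as $u\to0$.

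Next, $\int\phi_n\,d\pi=O(1/n)$. This follows by applying the first bound in (5) when $|u-q|\le q\bar q/2$, and the second bound elsewhere. The prior average of $\sum_{n\le N}w_n\rho_n^A(F_u)$ is therefore at least
$$\frac1H\sum_{n\le N}w_n\int\phi_n\,d\pi=1-\frac1H\sum_{n>N}w_n\int\phi_n\,d\pi\ge1-\frac{C_q}{\sqrt N},$$
where the equality follows from (9) and the inequality from $w_n=O(n^{-1/2})$. This proves the first claim. The minimax value follows by letting $N\to\infty$ and applying Theorem 2, which also gives the "if" part of the last claim.

**Uniqueness on constant samples.** Suppose that $\sum_nw_n\rho_n^A(F)\le1$ for all $F\in\mathcal F$. We show that $A$ agrees with SAA at every data size of positive weight, by induction on the number $d$ of distinct values in the sample.

For $d=1$, let $F$ put mass $1-\eta$ on $z$ and mass $\eta$ on $z+1$, for a small $\eta>0$. If $w_n>0$, then
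$$(1-\eta)^{n+1}\,\mathbb E[\ell(A_n(z,\ldots,z),z)]\le\mathbb E[L(A_n)]\le(1+1/w_n)\,m(1-\eta).$$
Letting $\eta\to0$ shows that $A_n(z,\ldots,z)=z$ with probability 1.

**Inductive step.** Fix $d\ge2$ and $z_1<\cdots<z_d$. Let
$$Y^A(p)=\sum_{n:\,w_n>0}w_n\sum_{\substack{\mathbf z\text{ complete}\\\text{of size }n}}\Pr{}_p[\mathbf z]\ \mathbb E\big[L_p(A_n(\mathbf z))-L_p^*\big],$$
and let $Y(p)$ be the same quantity for SAA. Almost every $p$ defines a distribution in $\mathcal F$. For such $p$, the weighted additive regret is at most $L_p^*$ for $A$ and exactly $L_p^*$ for SAA. By the induction hypothesis, incomplete samples contribute equally to both. Hence $Y^A\le Y$ almost everywhere.

We show below that $\int Y\,d\pi<\infty$. By Tonelli's theorem and (16), $\int Y^A\,d\pi$ is a sum whose terms are each at least the corresponding term of $\int Y\,d\pi$. Since $\int Y^A\,d\pi\le\int Y\,d\pi<\infty$, the terms must be equal. Uniqueness of the minimizer in (16) then shows that $A$ agrees with SAA on every complete sample, which completes the induction.

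**Establishing integrability.** Let $u_i=p_1+\cdots+p_i$, and let $E_{n,i}$ be the event that the interval $(z_i,z_{i+1})$ lies between $\hat a_n$ and $a^*$. The regret of SAA is $\sum_{i<d}(z_{i+1}-z_i)|u_i-q|\,\mathbb 1(E_{n,i})$. Hoeffding's inequality gives $\Pr_p[E_{n,i}]\le e^{-2n(u_i-q)^2}$. Meanwhile,
$$\Pr{}_p[\text{complete}]\le\min\{1,\ n\min_lp_l\}\le\big(n\min_lp_l\big)^{1/2}\le n^{1/2}\prod_lp_l^{1/(2d)}.$$
The probability that two events both occur is at most the geometric mean of their probabilities. Using $w_n=O(n^{-1/2})$, we obtain constants $C,C'$, independent of $p$, such that
$$Y(p)\le C\prod_lp_l^{1/(4d)}\sum_{i<d}|u_i-q|\sum_{n\ge1}n^{-1/4}e^{-n(u_i-q)^2}\le C'\prod_lp_l^{1/(4d)}\sum_{i<d}|u_i-q|^{-1/2},$$
where the second inequality compares the sum over $n$ with an integral.

The measure $\prod_lp_l^{1/(4d)}\,\pi(dp)$ is a finite multiple of a Dirichlet distribution. Under it, each $u_i$ has a Beta density, which is bounded near $q$. Hence $|u_i-q|^{-1/2}$ is integrable, and $\int Y\,d\pi<\infty$. ∎

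## 6 Examples

**Forced crossovers.** Let $q=1/2$ and let $n$ be odd. The uniform distribution has $\rho_n=1/(n+2)$. Since $w_n/(n+2)=w_n-w_{n+2}$, identity (2) can be checked directly in this case.

The Bernoulli distribution $F_{0.45}$ has $\rho_1=1/10<1/3$, and its regret decays exponentially by (5). It is thus easier than the uniform distribution both at $n=1$ and at all large $n$. By (2), it must be harder at some intermediate data size. Chen and Ma observe double crossings of this kind in their simulations of additive regret.

**Stable rankings in additive regret.** By Theorem 2, if $F,G\in\mathcal F$ satisfy $R_n(F)\le R_n(G)$ for all $n$, then the optimal loss of $F$ is at most that of $G$. For $q=0.9$, Chen and Ma find that their Uniform, Exponential, Pareto and Log-normal distributions have increasing additive regret at every simulated data size. The optimal losses of these distributions are about $0.045$, $0.23$, $1.09$ and $8.3$, in the same order. After dividing by these losses, Theorem 4 says that each of the six pairs of curves crosses.

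**Nearest neighbors.** Identity (9) also applies to binary classification. Let $q=1/2$, and let $p(X)$ be the conditional probability of label 1. The Bayes error is $\mathcal E^*=2\,\mathbb E[m(p(X))]$. For odd $k$, the limiting error of the $k$-nearest-neighbor rule is $\mathcal E_k=\mathcal E^*+2\,\mathbb E[\phi_k(p(X))]$ (Devroye et al., 1996, Ch. 5). If $\Pr[p(X)=1/2]=0$, we obtain
$$(\mathcal E_1-\mathcal E^*)+\tfrac23(\mathcal E_3-\mathcal E^*)+\tfrac8{15}(\mathcal E_5-\mathcal E^*)+\cdots=\mathcal E^*.$$
Keeping only the first term gives the inequality $\mathcal E_1\le2\mathcal E^*$ of Cover and Hart (1967).

**Discussion and limitations.** The weights $w_n$ are dictated by the identity, and a decision maker may value data sizes differently. A forced crossover may also come late: no finite range of data sizes contains a crossover for all pairs of distributions (see Appendix A). Finally, Theorem 5 concerns period sums for rational $q$. We do not classify the infinite patterns for irrational $q$, or those within a period.

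## 7 Conclusion

The multiplicative regrets of SAA at different data sizes are tied together by an exact linear identity that does not depend on the demand distribution. As a result, no distribution with a unique optimal order is easier than another at every data size, and clustering describes how quickly the common total is reached. The identity also singles out SAA as the only algorithm, up to its choices when $nq$ is an integer, whose total never exceeds 1. It would be interesting to know which other data-driven decision problems obey such a law.

## References

Besbes, O. and Mouchtaki, O. (2023). How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science* 69(10). arXiv:2107.02742.

Besbes, O. and Rieger, A. (2026). Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

Chen, Z. and Ma, W. (2024). Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

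Cohen, M. P. and Kuo, L. (1985). The admissibility of the empirical distribution function. *Annals of Statistics* 13, 262–271.

Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13, 21–27.

Davis, P. J. (1963). *Interpolation and Approximation*. Blaisdell.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51, 1261–1282.

Hanneke, S. and Moran, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.

Hanneke, S. and Xu, M. (2025). Universal rates of ERM for agnostic learning. arXiv:2506.14110.

Hsuan, F. C. (1979). A stepwise Bayesian procedure. *Annals of Statistics* 7, 860–868.

Huang, J. S. (1989). Moment problem of order statistics: A review. *International Statistical Review* 57, 59–66.

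Kontorovich, A. and Pinelis, I. (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics* 47. arXiv:1606.08920.

Kumar, R. and Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Levi, R., Roundy, R. O. and Shmoys, D. B. (2007). Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* 32, 821–839.

Lin, M., Huh, W. T., Krishnan, H. and Uichanco, J. (2022). Data-driven newsvendor problem: Performance of the sample average approximation. *Operations Research* 70, 1996–2012.

Lyu, J., Yuan, S., Zhou, B. and Zhou, Y. (2024). Regret optimality of sample average approximation for data-driven newsvendor problems: A general optimization perspective. arXiv:2407.04900, revised version.

Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. *Annals of Statistics* 13, 811–817.

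Pollak, M. (1973). On equal distributions. *Annals of Statistics* 1, 180–182.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Schaffer, C. (1994). A conservation law for generalization performance. *International Conference on Machine Learning*.

Wolpert, D. H. (1996). The lack of a priori distinctions between learning algorithms. *Neural Computation* 8, 1341–1390.

## Appendix A: Uniqueness of the Weights

We prove the converse in Theorem 2. Let $\alpha_n=(v_n-cw_n)\,b_n(q)$. By the hypothesis, (2) and (4), we have
$$\sum_n\alpha_n\int_0^u\Lambda_n=0\quad\text{for }u<q,\qquad\sum_n\alpha_n\int_u^1\Lambda_n=0\quad\text{for }u>q.\tag{17}$$
For $0<u'<u<q$, formula (6) gives $\int_0^u\Lambda_n\ge\int_{u'}^u\Lambda_n=\Omega(e^{-nK(u')})$. The terms of a convergent series are bounded, so $|\alpha_n|=O(e^{nK(u')})$. Since $u'$ can be arbitrarily close to $q$, we have $|\alpha_n|=O(e^{\eta n})$ for every $\eta>0$.

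By (6), the series $\sum_n\alpha_n\Lambda_n$ therefore converges locally uniformly on $(0,1)\setminus\{q\}$. Differentiating (17) shows that its sum is zero there.

Suppose that some $\alpha_n$ is nonzero, and let $n_0$ be the first such index. Then
$$\alpha_{n_0}=-\sum_{n>n_0}\alpha_n\,\frac{\Lambda_n(u)}{\Lambda_{n_0}(u)}\qquad\text{for all }u\ne q.\tag{18}$$
If $k_{n_0+1}=k_{n_0}+1$, then for $n>n_0$ we have
$$k_n-k_{n_0}\ge\max\{1,\ q(n-n_0)-1\}\ge q(n-n_0)/2.$$
For $u<q$ we have $x<1$ and $y\le1/\bar q$, so $\Lambda_n/\Lambda_{n_0}\le(x^{q/2}/\bar q)^{n-n_0}$. The right side of (18) then tends to 0 as $u\to0$, a contradiction. If instead $k_{n_0+1}=k_{n_0}$, the same reasoning gives $\Lambda_n/\Lambda_{n_0}\le(y^{\bar q/2}/q)^{n-n_0}$ for $u>q$, and we let $u\to1$. Hence $v_n=cw_n$ for all $n$. ∎

**Finite ranges of data sizes.** Infinitely many $w_n$ are nonzero, so the converse implies that the continuous functions $m,\phi_1,\ldots,\phi_N$ are linearly independent for every $N$. Their Gram matrix is thus invertible. We can therefore find a continuous $\kappa$ with $\int_0^1m\kappa=0$ and with arbitrary prescribed values of $\int_0^1\phi_n\kappa$ for $n\le N$. Defining $F$ by (15), and applying (3) and (4), realizes any prescribed sequence of rankings against the uniform distribution on $n=1,\ldots,N$.
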